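# Butterfly ranks of Schur complements and inverses in high-frequency scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that block elimination can destroy the butterfly compressibility of high-frequency Helmholtz integral operators. For every $s>0$, in both two and three dimensions, there is a fixed array of balls for which an $n\times n$ Schur complement block between two well-separated flat patches requires butterfly rank $n^{1/2-s}$ and $\Omega(n^{2-2s})$ storage. This holds at a fixed spectral-norm tolerance, for all large wavenumbers outside a set of arbitrarily small measure. It also holds for scattering matrices and for blocks of the inverse. For three or more discs with no eclipse the exact exponents are determined: the rank is $n^{\delta/2+o(1)}$ and the storage is $n^{1+\delta+o(1)}$, where $2\delta$ is the dimension of the trapped set of the billiard map. At relative Frobenius tolerance $\epsilon$ the rank is $\epsilon^{-2\delta/(1-\delta)}$, up to a logarithmic factor, until it reaches the same limit.

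## 1. Introduction

A butterfly factorization represents an $n\times n$ oscillatory matrix by $O(r^2n\log n)$ numbers, provided that certain submatrices with $O(n)$ entries have numerical rank at most $r$ [13, 8]. The rank is small for the free-space Helmholtz kernel and, more generally, for kernels with a single smooth phase [3].

Direct solvers need more than this. They compress three further kinds of operators, none of which has an explicit kernel: (i) blocks of Schur complements, (ii) scattering matrices $Z^{21}(Z^{11})^{-1}$, and (iii) blocks of inverses. Guo, Liu, Hu and Michielssen [5] base an LU solver with $O(n\log^2n)$ memory for arbitrarily shaped scatterers on the observation, stated without proof, that all far-field blocks met during the factorization remain butterfly compressible. The solvers in [10, 9] rest on the same premise. The randomized algorithm of Liu, Xing, Guo, Michielssen, Ghysels and Li [11] was designed to construct these butterflies. Its cost analysis takes $r$ to be essentially constant, or $O(n^{1/4})$ on a few blocks when two surfaces touch, and it is tested on the scattering matrix of a line segment.

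Recent theory concerns the cost of finding a butterfly. It provides quasi-optimal algorithms [16] and a worst-case lower bound of order $n^{1/2}$ on the number of matrix-vector products [1]. These results do not say whether a good butterfly exists. Engquist and Zhao [4] proved that Helmholtz Green's functions have large ordinary rank, which is the obstruction that butterflies were designed to avoid. We know of no earlier polynomial lower bound on the butterfly rank of operators (i)–(iii) between separated patches of a fixed scatterer.

This paper shows that the premise fails for the sound-soft Helmholtz problem, and identifies what replaces it. There are three results. (i) For a suitable fixed array of discs or spheres, all three kinds of operators require nearly the largest possible rank, $n^{1/2}$, and nearly the storage of a dense matrix (Theorem 5.2). The rank bound passes to the triangular factor. (ii) For discs with no eclipse, the optimal rank and storage of the Schur complement block are $n^{\delta/2+o(1)}$ and $n^{1+\delta+o(1)}$, where $\delta\in(0,1)$ is half the dimension of the trapped set (Theorem 5.6). Three discs therefore already rule out quasi-linear storage. (iii) For the same discs, the rank at a fixed Frobenius tolerance is $O(\log n)$, but it grows as a power of $1/\epsilon$. Experiments at a fixed Frobenius tolerance would not reveal the growth in (ii).

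The mechanism is as follows. Each sequence of reflections contributes its own phase to the Green's function. A center-level block resolves directions to within $k^{-1/2}$, where $k$ is the wavenumber, so its rank counts the sequences that can be distinguished at this resolution. The multiply reflected waves below follow Ikawa's construction [6], with estimates over logarithmically many reflections in the spirit of [15]. Counting cells of size $k^{-1/2}$ near a trapped set is the idea behind fractal Weyl upper bounds for resonances [14]. The new step is the passage from these waves to matching lower and upper bounds on butterfly ranks.

## 2. Preliminary background

### 2.1. Notation

Let $d\in\{2,3\}$, $D=d-1$ and $h=k^{-1/2}$. The obstacle $O\subset\mathbb R^d$ is a finite union of disjoint, smooth, compact, convex bodies, and $\Gamma=\partial O$. The source and target patches $S$ and $T$ are disjoint flat $D$-dimensional cubes. The geometry does not depend on $k$.

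We write $\|\cdot\|$ for the operator norm between $L^2$ spaces and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Positive constants $c,C$ are independent of $k$ and of the number of reflections, and $a\asymp b$ means $ca\le b\le Ca$. A quantity is *negligible* if it is $O(k^{-p})$ for any prescribed $p$, once the expansion order $Q$ of Section 3.4 is large enough.

### 2.2. Butterfly rank and storage

Bisect $S$ and $T$ recursively, cycling through the coordinate directions, to depth $L$, where $2^L\asymp n\asymp k^D$. A box $\tau\subset T$ at level $l$ and a box $\nu\subset S$ at level $L-l$ are *complementary*. The *butterfly rank* of $X:L^2(S)\to L^2(T)$ is the largest rank of a complementary block $X(\tau,\nu)=1_\tau X1_\nu$.

At the center level $l=\lfloor L/2\rfloor$, all boxes have sides $\asymp h$. Let $\bar r$ be the mean rank of the center-level blocks, and let $\bar r_\nu$ be the mean over $\tau$ for fixed $\nu$. By *storage* we mean the number of entries in the inner factors of the hybrid factorization [11]. Butterfly rank $r$ gives storage $O(r^2n\log n)$. The center factor holds one dense matrix for each center-level block, so

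$$\text{storage}\ \ge\ \sum_{\tau,\nu}\big(\operatorname{rank}X(\tau,\nu)\big)^2\ \ge\ 2^L\bar r^{\,2}.\tag{2.1}$$

A matrix acting on basis functions, each supported in one leaf box, defines an operator $X$ with the same block ranks. Our lower bounds thus apply to all such discretizations, with the error understood as discretization plus compression error.

**Lemma 2.1.** *If every complementary block of an operator is within $e$ of rank $r$ in $\|\cdot\|_F$, then the operator is within $((L+1)2^L)^{1/2}e$ of an operator of butterfly rank at most $r$.*

*Proof.* Run the column-wise construction of [11] with truncated singular value decompositions. Each operator being truncated is an orthogonal projection of a complementary block, so its truncation error is at most $e$. These errors add in squares, by the orthogonality argument in the proof of [11, Theorem 5.1]. ∎

### 2.3. Operators formed by block elimination

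Let $g$ be the outgoing fundamental solution of $-\Delta-k^2$. We write $Z^{TS}$ for the single-layer operator with kernel $g(x-y)$ from $S$ to $T$, and similarly for other pairs of surfaces. When $S$ and $T$ lie outside $O$, eliminating the unknowns on $\Gamma$ leaves the block

$$A=k\big(Z^{TS}-Z^{T\Gamma}(Z^{\Gamma\Gamma})^{-1}Z^{\Gamma S}\big).\tag{2.2}$$

Its kernel is $k$ times the outgoing Dirichlet Green's function, which defines $A$ for every $k$. The block is the same if a combined-field equation is used on $\Gamma$. In our configurations the factor $k$ makes $\|A\|\asymp1$ and $\|A\|_F\asymp n^{1/2}$.

We also consider

$$A_1=Z^{T\Gamma}(Z^{\Gamma\Gamma})^{-1}1_S,\qquad A_2=k^{-1}1_T(Z^{\Gamma\Gamma})^{-1}1_S .$$

For the scattering matrix $A_1$, the patch $S$ is part of $\Gamma$. For the inverse block $A_2$, both patches are parts of $\Gamma$, on different components. Let $u$ be the outgoing solution with Dirichlet data $f$ supported in $S$. Then $A_1f=u|_T$ and, by the jump relation, $A_2f=-k^{-1}\partial_nu|_T$.

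### 2.4. Quoted results

Let $R(k)$ be the outgoing Dirichlet resolvent. A set of wavenumbers is *tame* if the cutoff resolvent is polynomially bounded on it. For $A_1$ and $A_2$ we also remove the discrete set of interior Dirichlet eigenfrequencies. For tame $k$, negligible smooth sources and boundary data produce negligible fields, by elliptic regularity.

**(R)** For every obstacle considered here, $[1,\infty)$ is tame after removing a set of arbitrarily small measure [7, Theorem 1.1]. For discs in the plane such that the convex hull of any two misses all the others, all large $k$ are tame [17].

**(P)** Let $R_K$ be the outgoing Dirichlet resolvent of a single disc $K$. Let $e_k$ be polynomially bounded sources supported in a fixed compact set outside $K$, with semiclassical wavefront set in a compact set of points and unit directions. Then $R_Ke_k=O(k^{-\infty})$, with all derivatives, near any compact set outside $K$ that the forward billiard rays from this wavefront set avoid. Tangent rays continue straight. This is propagation of singularities [12]; see [14, Section 6] for the semiclassical setting.

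**(G)** Let $F>0$ be a Hölder function on a mixing subshift of finite type, and let $\delta$ be the unique number for which $-\delta F$ has zero pressure. There is a probability measure that gives each cylinder of length $m$ mass $\asymp e^{-\delta F_m}$, where $F_m$ is the $m$-term Birkhoff sum at any point of the cylinder [2, Chapter 1].

## 3. Multiply reflected waves

### 3.1. Admissible configurations

Until Section 4.3, the patches lie outside $O$ and the components of $O$ are balls $K_j$. Put $K_S=S$ and $K_T=T$. Consider a directed graph on these sets, with no edge into $S$ or out of $T$. It is *admissible* if the following conditions hold.

- **(A1)** For each edge $(i,j)$, the convex hull of $K_i\cup K_j$ meets none of the other sets.
- **(A2)** For consecutive edges $(i,j)$ and $(j,l)$, the ball $K_j$ misses the convex hull of $K_i\cup K_l$.
- **(A3)** $O\cup T$ lies strictly on one side of the plane of $S$, and $O\cup S$ lies strictly on one side of the plane of $T$. We call these the front sides.

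Fix $c_0>0$ small compared with the distances in these conditions. Let $K_j^+$ be the $2c_0$-neighborhood of $K_j$, taken within the respective plane for $S^+$ and $T^+$. The conditions persist for the enlarged sets.

A *word* $w=(j_1,\dots,j_m)$, $m\ge0$, is a sequence of balls such that $S\to j_1\to\dots\to j_m$ is a path. A *successor* of $w$ is a set reached by one more edge. The word is *complete* if $T$ is a successor. The straight pieces of a billiard ray are its *legs*, numbered from $0$. A function is *uniformly smooth* if its derivatives of each positive order are bounded independently of the word.

### 3.2. Phase functions

**Lemma 3.1.** *Let $K_l$ be a successor of $w$, and let $y\in S^+$ and $x\in K_l^+$. There is a unique ray $y=z_0,z_1,\dots,z_{m+1}=x$ reflecting at points $z_i\in\partial K_{j_i}$. Its incidence angles satisfy $\cos\vartheta_i\ge c$. The $z_i$ are uniformly smooth in $(x,y)$, and for some $\gamma<1$,*

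$$|\partial_xz_i|\le C\gamma^{m-i},\qquad|\partial_yz_i|\le C\gamma^{i}.$$

*Proof.* Minimize the convex function $\sum_{i=0}^m\ell_i$, where $\ell_i=|z_{i+1}-z_i|$, over $z_i\in K_{j_i}$. Its gradient in $z_i$ is minus the sum of the unit vectors pointing toward $z_{i-1}$ and $z_{i+1}$. By (A2), this gradient has length at least $c$. At a minimizer, therefore, each $z_i$ lies on the boundary, and the gradient is $-2\cos\vartheta_i$ times the outward normal. This is the law of reflection, with $\cos\vartheta_i\ge c$. Conversely, any nongrazing ray is a strict minimizer, because the function is convex and the balls are strictly convex. This gives uniqueness.

Let $a_i$ be the radius of $K_{j_i}$, and let $P_i$ project orthogonally to leg $i$. On tangential variations $v_i$, with $v_0=v_{m+1}=0$, the Hessian is

$$\sum_{i=0}^m\frac{|P_i(v_{i+1}-v_i)|^2}{\ell_i}+\sum_{i=1}^m\frac{2\cos\vartheta_i}{a_i}|v_i|^2 .$$

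It is block tridiagonal, with spectrum in $[c,C]$. A Neumann series shows that block $(i,j)$ of its inverse is $O(\gamma^{|i-j|})$. In particular, the inverse is uniformly bounded in the maximum norm.

Differentiate the stationarity equations. The point $x$ enters only the last equation and $y$ only the first, which gives the displayed bounds. Each higher derivative solves a system with the same matrix. Its $i$th right-hand side involves only lower derivatives of $z_{i-1},z_i,z_{i+1}$. Induction on the order completes the proof. ∎

Let $\phi_w(x,y)$ be the length of this ray and put $\xi_w=-\nabla_y\phi_w$, with the gradient taken in the plane of $S$. Thus $\xi_w$ is the tangential component of the initial direction. Both functions are uniformly smooth.

### 3.3. Spreading and separation of rays

Fix $y$, and let $H$ be the curvature matrix of the wavefront. It equals $I/t$ at distance $t$ along leg $0$. Free flight over a distance $t$ changes it to $(H^{-1}+t)^{-1}$. A reflection adds a matrix with eigenvalues between $2\cos\vartheta/a$ and $2/(a\cos\vartheta)$. Here the transversal planes before and after a reflection are identified isometrically. The value $H_i$ just after reflection $i$ therefore satisfies

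$$cI\le H_i\le\Big(\frac1{\ell_{i-1}}+\frac2{a_i\cos\vartheta_i}\Big)I.\tag{3.1}$$

The derivative of the transversal displacement with respect to the initial direction is

$$Y=(I+\ell_mH_m)\cdots(I+\ell_1H_1)\,\ell_0.\tag{3.2}$$

For $m\ge1$, the functions of Lemma 3.1 extend along the last leg, from the last ball to any fixed distance. To see this, let $\theta(p,y)$ be the direction reflected at $p\in\partial K_{j_m}$. It is uniformly smooth by Lemma 3.1 for the shorter word. The map $(p,t)\mapsto p+t\theta(p,y)$ has a uniformly invertible differential, since $H_m\ge0$ and $\cos\vartheta_m\ge c$. It is injective by the uniqueness argument above. Hence $\phi_w$, the vertices, and all $\ell_i$ and $H_i$ are uniformly smooth functions of $y$ and of a point on the last leg.

Each term $\log\det(I+\ell_iH_i)$ has $x$-derivative $O(\gamma^{m-i})$. Consequently $\log|\det Y|$ has $x$-derivative $O(1)$, and all its derivatives are $O(1+m)$.

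For a complete word $v$, let $x$ range over $T^+$ and $y$ over $S^+$, and define

$$\Lambda_v=\max_{x,y}\|(\partial_x\xi_v)^{-1}\|,\qquad\mu_v(y)=\max_x|\det\partial_x\xi_v|.$$

The matrix $\partial_x\xi_v$ is $Y^{-1}$ composed with two projections, and these are uniformly invertible by (A3). Therefore

$$|\det Y(x,y)|^{-1}\asymp\mu_v(y)\ge\Lambda_v^{-D},\qquad\Lambda_v\asymp\max_{x,y}\|Y\|,\qquad\|\partial_x\xi_v\|\le C\gamma^m.\tag{3.3}$$

In particular, $\Lambda_v\le k$ implies $m=O(\log k)$, so only polynomially many words satisfy it.

**Lemma 3.2.** *Let $v$ be complete, let $y\in S^+$, and let $x_0\in T^+$ be within $c_0$ of $T$. For $t\le c_0$, the image under $\xi_v(\cdot,y)$ of the ball of radius $t$ about $x_0$ contains the ball of radius $t/\Lambda_v$ about $\xi_v(x_0,y)$. If $v'\ne v$ is also complete, then for $x,x'\in T$ and $y,y'\in S$,*

$$|\nabla_y\phi_v(x,y)-\nabla_y\phi_{v'}(x',y)|\ge\frac{c_0}{\Lambda_v},\qquad|\nabla_x\phi_v(x,y)-\nabla_x\phi_{v'}(x,y')|\ge\frac{c_0}{\Lambda_v}.$$

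*Proof.* The first assertion follows by lifting line segments through $\xi_v(\cdot,y)$. If the first inequality failed, one initial direction would produce a ray of $v$ and a ray of $v'$. By (A1), both are true billiard rays outside $O$, and both end at their first meeting with $T^+$. They would coincide, a contradiction. Reversing all rays leaves $\Lambda_v$ unchanged and gives the second inequality. ∎

### 3.4. Amplitudes

To each word we attach the wave

$$u_w(z,y)=k^{D/2}b_w(z,y)e^{ik\phi_w(z,y)},\qquad b_w=\sum_{q=0}^Qk^{-q}b_{w,q}.$$

For the empty word this is the truncated large-argument expansion of $kg(z-y)$, used only away from $y$. For longer words, the coefficients solve the transport equations

$$2\nabla\phi_w\cdot\nabla b_{w,q}+(\Delta\phi_w)b_{w,q}=i\Delta b_{w,q-1},\qquad b_{w,-1}=0,$$

and on the last ball they are minus the coefficients of the incident wave. Then

$$(\Delta+k^2)u_w=k^{D/2-Q}e^{ik\phi_w}\Delta b_{w,Q},\qquad b_{w,0}=c_d(-1)^m|\det Y|^{-1/2},$$

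where $c_d\ne0$ is a constant. We claim that

$$|\partial_{z,y}^\alpha b_{w,q}|\le C_{\alpha,q}(1+m)^{C_{\alpha,q}}.\tag{3.4}$$

For $q=0$ this follows from Section 3.3. The ratio $b_q/b_0$ is continuous across reflections. Integrating along the ray from $z_1$ to $z$ gives

$$b_q(z)=\frac{b_0(z)}{b_0(z_1)}b_q(z_1)+\frac i2\int_{z_1}^z\frac{b_0(z)}{b_0(z')}\,\Delta b_{q-1}(z')\,|dz'|.$$

Parametrize each of the $m$ legs by $[0,1]$, so that $z'$ is uniformly smooth in $(z,y)$. By (3.2), $|b_0(z)/b_0(z')|\le1$. The logarithm of this modulus is a sum of $O(m)$ uniformly smooth functions. Induction on $q$ proves (3.4).

For a complete word $v$, let $B_v$ be the operator from $S^+$ to $T$ with kernel $u_v$.

## 4. Response to wave packets

### 4.1. Wave packets

Fix $0<\eta<1/4$ and put

$$\rho=k^{-1/2+\eta},\qquad\Lambda_*=k^{1/2-2\eta}.$$

Let $\nu\subset S^+$ be a box with center $y_\nu$ and sides $\asymp h$. Let $\chi_\nu\in C_c^\infty(\nu)$ satisfy $0\le\chi_\nu\le1$ and $|\partial^\alpha\chi_\nu|\le C_\alpha h^{-|\alpha|}$. The associated wave packets are

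$$f_\xi(y)=|\nu|^{-1/2}\chi_\nu(y)e^{ik\xi\cdot y}.$$

We let $A$ act on them through its kernel.

We use *nonstationary phase* in the following form. Suppose that $\Phi$ is uniformly smooth, that $|\nabla\Phi|\ge\rho/2$ on the bounded support of $a$, and that $|\partial^\alpha a|\le C_\alpha k^Ch^{-|\alpha|}$. Then $\int ae^{ik\Phi}$ is negligible, since each integration by parts gains a factor $(k\rho h)^{-1}=k^{-\eta}$. For $|\xi|\ge2$, the integrals against $f_\xi$ below also decay rapidly in $\xi$, so they can be summed over a lattice.

Let $\Xi_v$ be the $\rho$-neighborhood of $\xi_v(T,y_\nu)$. For large $k$, Lemma 3.2 shows that the sets $\Xi_v$ with $\Lambda_v\le\Lambda_*$ are disjoint. For these words, nonstationary phase gives

$$B_vf_\xi\ \text{ is negligible if }\ \xi\notin\Xi_v.\tag{4.1}$$

### 4.2. The Schur complement

The next proposition states that a packet aimed along one word sees only the wave of that word.

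**Proposition 4.1.** *Let $k$ be tame, and let $v$ be complete with $\Lambda_v\le\Lambda_*$. Suppose that $\xi=\xi_v(x_0,y_\nu)$ for some $x_0\in T^+$ within $c_0$ of $T$. Then $Af_\xi-B_vf_\xi$ is negligible, uniformly in $v$, $\nu$ and $\xi$. In particular, this holds for all $\xi\in\Xi_v$.*

*Proof.* Consider the rays leaving points $y\in\nu$ with tangential component within $3\rho$ of $\xi$. By Lemma 3.2, those on the front side follow $v$ and reach $T^+$ within $4\rho\Lambda_*=o(1)$ of $x_0$. By Lemma 3.1, they stay within $o(1)$ of the central ray.

Choose a smooth $\psi$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. Let $v_i$ be the prefix of $v$ of length $i$. On the tube swept by the $i$th legs, put

$$\psi_i(z,y)=\psi\big((\xi_{v_i}(z,y)-\xi)/\rho\big).$$

Extend $\psi_i$ by zero to the rest of the exterior domain. The extension is smooth, because the tubes meet the balls transversally. For $i=0$, include also the mirror-image tube behind the plane of $S$. Continue the last tube beyond the plane of $T$. Terminate these two unbounded tubes, at a fixed distance behind the respective planes, by a smooth cutoff $\zeta$. Finally, let $\beta$ be a cutoff equal to $1$ near $S^+$, supported in a small neighborhood on which $\zeta=1$. Define

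$$U(z,y)=\beta\,kg(z-y)+(1-\beta)\sum_{i=0}^m\zeta\psi_iu_{v_i}.$$

The cutoffs $\psi_i$ are constant along rays. Consecutive terms therefore cancel on the balls, and $U=0$ on $\Gamma$. By (3.4), the function $(-\Delta-k^2)U-k\delta_y$ consists of negligible terms and terms of two further types.

Terms of the first type contain a derivative of some $\psi_i$, or a derivative of $\beta$ multiplied by $1-\psi_0$. They are supported where $|\xi_{v_i}-\xi|\ge\rho$. Their integrals against $f_\xi(y)$ are negligible by nonstationary phase.

Terms of the second type contain a derivative of $\zeta$. The free-space potential of such a term at a point $z'$ is an integral over $z$ with phase $|z'-z|+\phi_{v_i}(z,y)$. On its support, the rays move transversally away from the half-space containing $O\cup T$. The gradient of the phase is thus bounded below for $z'$ near $O\cup T$, and the potential is negligible there. Its boundary correction is negligible because $k$ is tame. Hence $R(k)$ maps these terms to functions that are negligible on $T$.

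The function $\int U(\cdot,y)f_\xi(y)\,dy$ has compact support, so it is outgoing. It therefore agrees with $Af_\xi$ on $T$ up to a negligible error. By (A1), $U=\psi_mu_v$ on $T$. One more application of nonstationary phase removes $\psi_m$. The last assertion follows from Lemma 3.2. ∎

### 4.3. Scattering matrices and inverses

For $A_1$, attach behind $S$ a small smooth convex body with a flat face containing $S^+$ in its interior. In the construction above, replace $kg$ by the half-space Poisson kernel $2\partial_{n_y}g$, used on the front side only. Its trace on the face is $\delta_y$, and there is no backward tube. The leading amplitudes are multiplied by $-2i$ times the normal component of the initial direction. The rest of the proof is unchanged.

For $A_2$, attach such a body behind $T$ as well. End the last tube on the face, subtract the mirror image of its wave, and terminate the mirror tube at a small fixed distance from the face. We assume that

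**(A4)** the rays of complete words, after reflection at this face, leave it and stay a positive distance from all other components of $O$.

The new terms containing derivatives of $\zeta$ then have negligible potentials near $O$, as before. The kernel of $B_v$ becomes $-2k^{-1}\partial_nu_v$.

Thus Proposition 4.1 holds for $A_1$ and, under (A4), for $A_2$. In both cases $b_{v,0}$ is multiplied by a uniformly smooth factor of modulus $\asymp1$, and (3.4) remains valid.

### 4.4. Normalization

**Lemma 4.2.** *For tame $k$, we have $\|A\|\le C$ and $\|A\|_F\le Cn^{1/2}$. The same holds with $S^+$ in place of $S$.*

*Proof.* For unit vectors $\theta$, let $E\sigma(\theta)=c'k^{(d-2)/2}\int_\Gamma e^{-ik\theta\cdot z}\sigma(z)\,dz$, with $c'$ chosen so that $\operatorname{Im}Z^{\Gamma\Gamma}=E^*E$. If $Z^{\Gamma\Gamma}\sigma=E^*p$, then $\|E\sigma\|^2=\operatorname{Im}\langle p,E\sigma\rangle$. Hence $\|E(Z^{\Gamma\Gamma})^{-1}E^*\|\le1$.

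In front of $S$, the single-layer potential of $f$ has the plane-wave expansion

$$\frac{ik^{D-1}}{2(2\pi)^D}\int\frac{\hat f(k\xi)}{\sqrt{1-|\xi|^2}}\,e^{ik(\xi\cdot z_\parallel+\sqrt{1-|\xi|^2}\,z_\perp)}\,d\xi .$$

By (A3) and nonstationary phase, inserting a suitable fixed cutoff supported in $|\xi|<1$ changes this negligibly near $O$. Up to negligible terms, then, $Z^{\Gamma S}=E^*W_S$. Plancherel's theorem gives $\|W_S\|\le Ck^{-1/2}$, and the size of the kernel gives $\|W_S\|_F\le Ck^{(D-1)/2}$. By transposition, $Z^{T\Gamma}=W_TE$ up to negligible terms, with $\|W_T\|\le Ck^{-1/2}$.

The remainders stay negligible in (2.2). Indeed, $(Z^{\Gamma\Gamma})^{-1}$ is applied only to traces of Helmholtz solutions defined near $O$. The resulting density is the normal derivative of the total exterior field, which exists for every $k$ and is polynomially bounded for tame $k$. This bounds the second term of (2.2).

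For $kZ^{TS}$, restrict the expansion to directions near those from $S$ to $T$. These are transversal to both planes, so Plancherel's theorem gives norm $O(1)$. The kernel is $O(k^{D/2})$, which gives the Frobenius bound. ∎

## 5. Rank analysis

### 5.1. Lower bound for one block column

We first show that $M$ words of comparable strength force rank of order $M$. Two estimates are compared: the energy that these words place in each block, and the dimension of the space of inputs that excites them.

**Theorem 5.1.** *There is an $m_0$ such that the following holds for large tame $k$. Let $\nu$ be a center-level box. Let $\mathcal V$ be a set of $M$ complete words of length at least $m_0$, with $\Lambda_v\le\Lambda_*$ and $\mu_v(y_\nu)\asymp\mu$. Then every $X$ satisfies*

$$\|(A-X)1_\nu\|_F^2\ge c\,k^D|\nu|\,\mu\,(M-\bar r_\nu)_+,\qquad\|A-X\|^2\ge c\,\Big(1-\frac{\bar r_\nu}M\Big).\tag{5.1}$$

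*Here $c$ does not depend on the ratio $n/k^D$. The same bounds hold for $A_1$ and, under (A4), for $A_2$.*

*Proof.* Take all cutoffs to be rescalings of one fixed nonzero profile. Let $\mathcal L$ be the lattice for which the functions $|\nu|^{-1/2}e^{ik\xi\cdot y}$, $\xi\in\mathcal L$, form an orthonormal basis of $L^2(\nu)$. Put $I=\mathcal L\cap\bigcup_{v\in\mathcal V}\Xi_v$. Let $F:\mathbb C^I\to L^2(\nu)$ have the columns $f_\xi$, so that $\|F\|\le1$.

A lattice cell has volume $(2\pi)^D/(k^D|\nu|)$ and diameter $O(h)=o(\rho)$. By Lemma 3.2, the cells of the points in $\Xi_v$ lie in $\xi_v(T^+,y_\nu)$, which has volume at most $C\mu$. Hence

$$|I|\le Ck^D|\nu|M\mu.\tag{5.2}$$

Put $B=\sum_{v\in\mathcal V}B_v$. By Proposition 4.1 and (4.1), $Bf_\xi$ equals $Af_\xi$ for $\xi\in I$ and vanishes for $\xi\in\mathcal L\setminus I$, up to negligible errors. For each center-level box $\tau$, the singular values of $1_\tau AF$ and $1_\tau B\chi_\nu$ therefore differ negligibly.

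To bound the latter from below, let $x_\tau$ be the center of $\tau$ and define

$$s_v(y)=\frac{\chi_\nu(y)}{\|\chi_\nu\|}e^{-ik\phi_v(x_\tau,y)},\qquad t_v(x)=\frac{\chi_\tau(x)}{\|\chi_\tau\|}e^{ik\phi_v(x,y_\nu)}.$$

By Lemma 3.2 and nonstationary phase, both families are orthonormal up to negligible errors. The inner product $\langle B_v\chi_\nu s_{v'},t_{v''}\rangle$ is an integral with phase

$$k\big(\phi_v(x,y)-\phi_{v'}(x_\tau,y)-\phi_{v''}(x,y_\nu)\big).$$

It is negligible if $v'\ne v$, by integration in $y$. It is negligible if $v''\ne v$, by integration in $x$.

If $v=v'=v''$, then (3.3) shows that the phase differs from a constant by at most $Ckh^2\gamma^m$. This is at most $1/2$ when $m\ge m_0$. Moreover, $b_v=(1+o(1))\,b_{v,0}(x_\tau,y_\nu)$ on $\tau\times\nu$. Indeed, the logarithmic derivative of $b_{v,0}$ is $O(\log k)$, its modulus is at least $c\Lambda_*^{-D/2}\ge ck^{-1/2}$, and the remaining terms are $O(k^{-1}\log^Ck)$. Since $|b_{v,0}|^2\asymp\mu$, the diagonal inner products have squared modulus at least $ck^D\mu|\tau||\nu|$.

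Thus $1_\tau AF$ has at least $M$ singular values whose squares exceed $ck^D\mu|\tau||\nu|$. The rank of $1_\tau XF$ is at most that of $X(\tau,\nu)$. Applying the Eckart–Young theorem and summing over $\tau$, we obtain

$$\|(A-X)F\|_F^2\ge ck^D|\nu|\,\mu\,(M-\bar r_\nu)_+ .$$

The left side is at most $\|(A-X)1_\nu\|_F^2$, and also at most $|I|\,\|A-X\|^2$. Together with (5.2), this proves (5.1). By Section 4.3, the same argument applies to $A_1$ and $A_2$. ∎

Take $X=0$ and one fixed long word in (5.1). With Lemma 4.2, this gives $\|A\|\asymp1$ and $\|A\|_F\asymp n^{1/2}$ in both configurations below.

### 5.2. Nearly dense storage for two arrays of balls

Between two facing arrays of small balls, the number of words grows almost as fast as the rays spread. The ranks are then almost maximal.

**Theorem 5.2.** *Let $d\in\{2,3\}$ and $0<s<1/2$. There are a finite union $O$ of disjoint equal balls, well-separated patches $S$ and $T$, and a constant $\epsilon_0>0$ depending only on this geometry, with the following property. For all large $k$ outside a set of arbitrarily small measure, every $X$ with*

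$$\|A-X\|\le\epsilon_0\qquad\text{or}\qquad\|A-X\|_F\le n^{1/2-s}$$

*has $\bar r\ge n^{1/2-s}$ and requires storage at least $cn^{2-2s}$. Under the first condition, $\bar r_\nu\ge n^{1/2-s}$ for every $\nu$. The same conclusions hold for $A_1$ and $A_2$, once the small bodies of Section 4.3 are attached.*

*Proof.* We write points with three coordinates and omit the middle one when $d=2$. Let $N\ge10$. Take balls of radius $a=1/(10N)$ with centers

$$(q/N,\pm1),\qquad q\in\{0,\dots,N-1\}^D .$$

Let $p_-$ and $p_+$ be the lower and upper balls with $q=0$. Center $S$ at $(-10,0,\frac12)$, with front normal parallel to $(2,0,-1)$. Center $T$ at $(-10,0,-\frac12)$, with front normal parallel to $(2,0,1)$. Make the patches so small that their enlargements and attached bodies lie within $a$ of these centers. The edges are $S\to p_-$, $p_+\to T$, and both directions between every lower ball and every upper ball.

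We check the hypotheses. A segment joining a lower center to an upper center makes an angle with the vertical whose cosine is at least $2/\sqrt6$. Every other center is therefore at distance at least $0.8/N>2a$ from it. The hull of $S$ and $p_-$ misses $T$. It lies in $\{z_1\le a,\ |z_2|\le a,\ z_3\le\frac12+a\}$, which meets no other ball. The hull of $p_+$ and $T$ is its mirror image. This proves (A1).

All neighbors of a lower ball lie in $\{z_3\ge\frac12-a\}$, and symmetrically for an upper ball. This proves (A2). Condition (A3) follows by evaluating the two affine functions that define the planes. Rays from $p_+$ reach $T$ in a direction close to $(-10,0,-1.5)$ and reflect into a direction close to $(7.2,0,7.1)$. They then miss $S$ and both arrays, which proves (A4).

All legs have lengths between $1$ and $12$, and $\cos\vartheta_i\ge1/10$. By (3.1)–(3.3), a complete word of length $m$ satisfies $\Lambda_v\le C(C_1N)^m$, where $C_1$ is an absolute constant. For even $m$ there are $N^{D(m-2)}$ such words. Choose the largest even $m$ with $C(C_1N)^m\le\Lambda_*$. This gives at least $c\Lambda_*^{D\kappa}$ words, where

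$$\kappa=\frac{\log N}{\log(C_1N)}.$$

For each $\nu$, the numbers $\mu_v(y_\nu)$ lie in $[\Lambda_*^{-D},C]$. One dyadic interval therefore contains them for at least $c\,n^{(1/2-2\eta)\kappa}/\log n$ words. Fix $N$ large and $\eta$ small, so that $(1/2-2\eta)\kappa>1/2-s$. For large $k$, Theorem 5.1 then applies to every $\nu$ with

$$M=\lceil2n^{1/2-s}\rceil,\qquad\mu\ge cn^{-1/2}.$$

Tameness is supplied by (R).

For small $\epsilon_0$, the second bound in (5.1) gives $\bar r_\nu\ge M/2$ whenever $\|A-X\|\le\epsilon_0$. If $\bar r<n^{1/2-s}$, summing the first bound over $\nu$ gives $\|A-X\|_F^2\ge cn^{1-s}$, which exceeds $n^{1-2s}$ for large $n$. The storage bound is (2.1). ∎

In an LU factorization, the block $A$ is stored as a product $\mathsf L\mathsf U$. Here $\mathsf L$ is the $(T,S)$ block of the lower factor and $\mathsf U$ is the $(S,S)$ block of the upper factor. This does not restore low rank.

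**Corollary 5.3.** *In the setting of Theorem 5.2, suppose that $\|A-\mathsf L\mathsf U\|\le\epsilon_0$, where $\mathsf U$ is block upper triangular with respect to some ordering of the center-level boxes of $S$. Then $\mathsf L$ has butterfly rank at least $n^{1/2-s}$.*

*Proof.* For the first box $\nu$, we have $(\mathsf L\mathsf U)(\tau,\nu)=\mathsf L(\tau,\nu)\,\mathsf U(\nu,\nu)$. Apply the bound on $\bar r_\nu$. ∎

### 5.3. Counting words for discs

From now on $d=2$ and $O$ consists of at least three discs. We assume (A3) and the *no-eclipse condition*: the convex hull of any two of the sets $S,T,K_1,K_2,\dots$ misses all the others. For example, place three small discs and two short segments at the vertices of a regular pentagon, with the segments tangent to the circumscribed circle.

The graph with all possible edges is then admissible. Words are sequences in which consecutive letters differ, and every word is complete. By (R), all large $k$ are tame. Let $W(\Lambda)$ be the set of words with $\Lambda_w>\Lambda$ whose proper prefixes $w'$ all have $\Lambda_{w'}\le\Lambda$.

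**Lemma 5.4.** *We have $|Y(x,y)|\asymp\Lambda_w$ for $y\in S^+$ and $x$ in any enlarged successor of $w$. There is a $\delta\in(0,1)$, depending only on the discs, such that for large $\Lambda$,*

$$\#W(\Lambda)\asymp\Lambda^\delta,\qquad\Lambda_w\asymp\Lambda\ \text{ on }W(\Lambda),\qquad\#\{w:\Lambda_w\le\Lambda\}\le C\Lambda^\delta.$$

*Proof.* Suppose that two rays share a block of letters. Apply the proof of Lemma 3.1 with endpoints in the first and last discs of the block. It shows that corresponding vertices differ by $O(\gamma^j)$ at distance $j$ from the ends of the block. The curvatures satisfy

$$H_{i+1}=\frac{H_i}{1+\ell_iH_i}+\frac2{a_{i+1}\cos\vartheta_{i+1}},$$

and this recursion is a uniform contraction in $H_i$ by (3.1). The values of $\log(1+\ell_iH_i)$ on the two rays are thus exponentially close inside the block. Passing to two-sided infinite words, they define a positive Hölder function $F$ on a mixing subshift. By (3.2), $\log|Y|$ differs from the Birkhoff sum of $F$ by $O(1)$.

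This proves the first assertion. It also shows that adding a letter changes $\Lambda_w$ by a bounded factor, so $\Lambda_w\asymp\Lambda$ on $W(\Lambda)$. The cylinders of $W(\Lambda)$ partition the space of infinite words. By (G), each has mass $\asymp\Lambda^{-\delta}$, which gives their number. Every word with $\Lambda_w\le\Lambda$ is an internal vertex of the tree with leaves $W(C\Lambda)$. Each internal vertex has at least two children, which gives the last bound.

The subshift has positive entropy, so $\delta>0$. The intervals $\xi_w(T,y)$ are disjoint and have lengths $\asymp1/\Lambda_w$. Hence $\sum_w1/\Lambda_w<\infty$. Summing over the sets $W(\Lambda)$ along a sufficiently sparse geometric sequence of values of $\Lambda$ shows that $\delta<1$. ∎

The function $F$ is the logarithm of the unstable Jacobian of the billiard. By Bowen's formula, $2\delta$ is the Hausdorff dimension of the trapped set of the billiard map; see [18]. This interpretation is not used in the proofs.

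### 5.4. Approximation by short words

The next proposition shows that short words account for $A$ on all but a few wave packets. Cover $S$ by intervals $\nu\subset S^+$ of length $\asymp h$ with bounded overlap, and choose cutoffs with $\sum_\nu\chi_\nu^2=1$ on $S$. Let $\xi$ range over the Fourier lattice of each interval. The resulting packets satisfy $\sum ff^*=\sum_\nu\chi_\nu^2$.

**Proposition 5.5.** *Let $C\le\Lambda\le c\Lambda_*$ and $B=\sum_{\Lambda_v\le\Lambda}B_v$. In each interval, $(A-B)f_\xi$ is negligible for all but $Ck^{1/2}\Lambda^{\delta-1}$ lattice points $\xi$. For the remaining points, $\|(A-B)f_\xi\|\le C$.*

*Proof.* If $\xi\in\Xi_v$ for some $v$ with $\Lambda_v\le\Lambda$, the difference is negligible by Proposition 4.1 and (4.1). Assume from now on that this is not the case. Then $Bf_\xi$ is negligible, and Lemma 4.2 gives the norm bound. It remains to count the packets for which $Af_\xi$ may fail to be negligible.

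Follow the billiard ray that leaves $y_\nu$ on the front side with tangential component $\xi$. Call a leg *live* if its half-line passes within $c_0$ of a disc other than the one it leaves, or crosses the line of $T$ within $c_0$ of $T$. If $|\xi|\ge1$ or leg $0$ is not live, the free-space potential of $f_\xi$ is negligible near $O\cup T$. In that case $Af_\xi$ is negligible.

Call $\xi$ *exceptional* if, for some $m$, legs $0,\dots,m$ are live and the word of the first $m$ reflections has $\Lambda_w>\Lambda$. The ray then follows some word $w'j\in W(\Lambda)$, so $\xi\in\xi_{w'}(K_j,y_\nu)$. By Lemma 5.4, this set has diameter $O(1/\Lambda)$. The lattice spacing is $\asymp h$. There are therefore at most $C\Lambda^\delta\cdot k^{1/2}/\Lambda$ exceptional points.

For any other $\xi$, let $m$ be the largest index for which legs $0,\dots,m$ are live. The corresponding word satisfies $\Lambda_w\le\Lambda$. If leg $m$ is directed at $T$, Proposition 4.1 shows that $Af_\xi$ differs negligibly from $B_wf_\xi$. The latter is negligible by (4.1).

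Suppose instead that leg $m$ is directed at a disc $K_l$. Since $|Y|\asymp\Lambda_w$ on $K_l^+$, the lifting argument of Lemma 3.2 applies to a short segment in $K_l^+$ transversal to this leg. We can thus construct $U$ as in Proposition 4.1, but terminate the last tube before it reaches $K_l^+$. The only new error is the source $e$ created by this termination.

Continue the central ray from the support of $e$ in the presence of $K_l$ alone. If it goes straight, the no-eclipse condition keeps it a fixed distance from $T$ and the other discs. If it reflects, the same is true because leg $m+1$ is not live. The flow outside one disc is continuous, including at tangent rays, so this property passes to limits.

Any sequence of such packets with $k\to\infty$ has a subsequence along which $l$ is fixed and the last leg converges. The tubes have width $o(1)$, so the wavefront set of $e$ lies on the limiting directed leg. By (P), $R_{K_l}e$ is negligible near $T$ and the other discs. Since the sequence was arbitrary, the estimate is uniform. The function $R(k)e-R_{K_l}e$ has negligible Dirichlet data on $\Gamma$, so it is negligible by tameness. Hence $Af_\xi$ is negligible. ∎

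### 5.5. Sharp ranks for discs

Combining the last three results for discs with Theorem 5.1 determines the rank in both norms. Let $r_2(\epsilon)$ be the least butterfly rank of an operator $X$ with $\|A-X\|\le\epsilon\|A\|$. Define $r_F(\epsilon)$ in the same way with the Frobenius norm.

**Theorem 5.6.** *Consider three or more discs and patches $S,T$ satisfying (A3) and the no-eclipse condition, and let $\delta$ be as in Lemma 5.4. There is an $\epsilon_0>0$ such that the following holds for all $s,p>0$, all sufficiently large $k$, and $n^{-p}\le\epsilon\le\epsilon_0$.*

*(a) The spectral-norm rank satisfies*

$$n^{\delta/2-s}\le r_2(\epsilon)\le n^{\delta/2+s}.$$

*The least storage that attains this accuracy lies between $n^{1+\delta-s}$ and $n^{1+\delta+s}$.*

*(b) Put $r_\epsilon=\epsilon^{-2\delta/(1-\delta)}$. If $r_\epsilon\le n^{\delta/2-s}$, then*

$$c\,r_\epsilon\le r_F(\epsilon)\le C\,r_\epsilon\log n .$$

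*Otherwise, $n^{\delta/2-2s}\le r_F(\epsilon)\le n^{\delta/2+s}$.*

*Proof.* Here $n\asymp k$. Take $\eta$ small compared with $s$.

*Lower bounds.* For $C\le\Lambda\le c\Lambda_*$, apply Theorem 5.1 with $\mathcal V=W(\Lambda)$. Then $M\asymp\Lambda^\delta$ and $\mu\asymp1/\Lambda$. The choice $\Lambda=c\Lambda_*$ gives $\bar r\ge c\Lambda_*^\delta$ for spectral error at most $\epsilon_0\|A\|$. With (2.1), this proves the lower bounds in (a).

If $\bar r\le M/2$, summing (5.1) over $\nu$ gives

$$\|A-X\|_F^2\ge ck\Lambda^{\delta-1}.$$

Choose $\Lambda=c\min\{\epsilon^{-2/(1-\delta)},\Lambda_*\}$ with $c$ small. The right side then exceeds $\epsilon^2\|A\|_F^2$. This proves the lower bounds in (b).

*Rank of one word.* Every complementary block of $B_v$ has rank $O(\log k)$, up to a negligible error. This is the Taylor argument of [3], and we check that it is uniform in $v$. By symmetry assume $|\nu|\le Ch$, and recall that $|\tau||\nu|\le C/k$. Put $t=(y-y_\nu)/|\nu|$. Factor out $e^{ik\phi_v(x,y_\nu)}$, $e^{ik\phi_v(x_\tau,y)}$ and a constant. The remaining phase is $\alpha(x)t+\omega(x,t)$, where uniform smoothness gives $|\alpha|\le C$ and $|\partial_t^j\omega|\le C_jh^{j/2}$ for $j\ge1$. By (3.4), a Taylor polynomial in $t$ of fixed degree approximates $b_ve^{i\omega}$ to any prescribed power of $1/k$. A polynomial of degree $O(\log k)$ does the same for $e^{i\alpha t}$. By Lemma 5.4, the complementary blocks of the operator $B$ in Proposition 5.5 thus have rank $O(\Lambda^\delta\log k)$, up to negligible errors.

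*Upper bounds.* Take $\Lambda=c\Lambda_*$. A box with $|\nu|\le Ch$ meets $O(1)$ intervals of the cover in Section 5.4. By Proposition 5.5, $A(\tau,\nu)$ differs negligibly from an operator of rank at most

$$C\Lambda^\delta\log k+Ck^{1/2}\Lambda^{\delta-1}\le Ck^{\delta/2+2\eta}.$$

The remaining complementary blocks have $|\tau|\le Ch$. They are covered by interchanging $S$ and $T$, since the Green's function is symmetric. Lemma 2.1 now gives a butterfly of this rank with negligible Frobenius error. This proves the upper bounds in (a) and the last upper bound in (b).

Finally, summing Proposition 5.5 over the $O(k^{1/2})$ intervals gives

$$\|(A-B)1_S\|_F^2\le\sum_f\|(A-B)f\|^2\le Ck\Lambda^{\delta-1}.$$

If $r_\epsilon\le n^{\delta/2-s}$, the choice $\Lambda=C\epsilon^{-2/(1-\delta)}$ is allowed, and it makes the relative error at most $\epsilon/2$. Applying Lemma 2.1 to $B1_S$ gives butterfly rank $O(r_\epsilon\log n)$. ∎

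## 6. Conclusion and discussion

This paper showed that Schur complements, scattering matrices and inverses of Helmholtz integral operators need not inherit the butterfly structure of the free-space kernel. For fixed arrays of balls in two and three dimensions, their butterfly storage can exceed $n^\alpha$ for any prescribed $\alpha<2$. No construction algorithm can avoid this, because the bounds apply to every sufficiently accurate butterfly. For discs with no eclipse, the exponent for the Schur complement is exactly $1+\delta$, and the same number $\delta$ governs the dependence on a Frobenius tolerance.

The results are asymptotic and concern the scalar sound-soft problem with the usual geometric trees. The matching upper bound is proved only for the Schur complement in two dimensions. The lower bounds apply to operators stored as one butterfly, and do not exclude iterative methods or formats that keep repeated reflections as a product of several butterflies. The sharp exponent in three dimensions, where rays spread at two different rates, and the extension to Maxwell's equations remain open.
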